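\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}

\begin{document}

\title[Dykstra's algorithm with level sets: A short proof]
{A short proof of an $O(1/n)$ rate for the distributed Dykstra's
algorithm with level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{68W15, 65K05, 90C25}
\keywords{Dykstra's algorithm, distributed optimization, level sets,
affine minorants}

\begin{abstract}
Pang proved that the dual objective value in the distributed Dykstra's
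algorithm converges at the rate $O(1/n^{1/3})$ when some functions and
sets are accessible only through subgradients. We give a short proof that
uses fewer assumptions and yields the rate $O(1/n)$, which is best possible.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Given a point $\bar x$ in a finite dimensional Hilbert space $X$ and
finitely many proper closed convex functions $f_\alpha$, $\alpha\in I$,
we want to solve
\begin{equation}\label{eq:primal}
\min_{u\in X}\ \half\|u-\bar x\|^2+\sum_{\alpha\in I}f_\alpha(u).
\end{equation}
For indicator functions, the classical method is Dykstra's algorithm
\cite{Dyk83,BD85}, which maximizes the dual objective one block at a time
\cite{Han88,GM89}. Each of its steps is a projection. When a set is given
as $\{g\le0\}$ for a convex function $g$, one can avoid projecting onto it
by working with the cuts
\begin{equation}\label{eq:cut}
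\{u: g(x)+\ip{s}{u-x}\le 0\},\qquad s\in\partial g(x).
\end{equation}
For methods based on such outer approximations, see
\cite{Hau68,Com00,BCRZM03}.

Pang \cite{Pan17,Pan18a,Pan18b} developed Dykstra's algorithm into a
distributed, asynchronous method for time-varying graphs, in which a node
may replace its function by a model built from subgradients. The dual
objective value is known to converge at the rate $O(1/n)$ for a single
function \cite{Pan18b} and for a single level set
\cite[Section 2]{Pan18d}. If the dual problem is solvable and the dual
iterates are bounded, the same rate holds when every function is proximable
or smooth \cite[Section 4]{Pan18c}. For recent sharp estimates for the
classical algorithm, see \cite{Par26}.

In the general case the known rate is $O(1/n^{1/3})$. This was proved for
nonsmooth functions in \cite[Section 5]{Pan18c}, and extended to level sets
in \cite[Theorem 4.2]{Pan18d}, the main result of that paper. The
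experiments in both papers suggest $O(1/n)$. We know of no other proof of
that theorem, and of no improvement to its rate.

\subsection{Contributions of this paper}

Theorem \ref{thm:main} contains \cite[Theorem 4.2]{Pan18d} and improves
its rate to $O(1/n)$. It also removes the requirement that all nodes using
subgradients act together at the start of each sweep.

The proof in \cite{Pan18d} compares each iterate with the one that an exact
proximal step would have produced. This calls for a second family of primal
and dual points, a plane geometry estimate, several estimates from
\cite{Pan18b,Pan18c}, and a case analysis ending in a quartic recurrence
over two sweeps. We need none of these. We regard each dual variable as an
affine minorant of $f_\alpha$, and compare it at the current point with the
minorant given by a dual solution. These differences add up to at least the
dual error. Each of them is at most a constant times the distance traveled
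in one sweep, and the rate follows.

The tools are standard. Proposition \ref{prop:step} is the null step
argument for bundle methods with aggregation \cite{Kiw83,DR17}, and keeping
one lower bound per summand is the viewpoint of MISO-Prox \cite{LMH15}.
Bounding the error by the movement in one sweep is the usual plan for
cyclic block methods \cite{BT13,Bec15}; in particular, \cite{BPS15} carries
a blockwise optimality measure along a sweep. Lemma \ref{lem:slater} is the
argument behind Robinson's error bound \cite{Rob75}. Our contribution is
the observation that the residuals \eqref{eq:residual} satisfy the same
estimate \eqref{eq:reset} after a cut as after an exact step.

\subsection{Notation}

We write $\delta_C$ for the indicator function of $C$ and $f^*$ for the
conjugate of $f$. Optimal objects carry the superscript $\circ$. We use the
following textbook facts \cite[Theorems 12.2, 23.5 and 24.7]{Roc70}. If $f$
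is proper, closed and convex, then so is $f^*$, and
\begin{equation}\label{eq:FY}
\ip{z}{u}-f^*(z)\le f(u),
\end{equation}
where equality is equivalent to $z\in\partial f(u)$, and also to
$u\in\partial f^*(z)$. The subgradients of a real-valued convex function on
$X$ are bounded on bounded sets.

\section{The case of one set}

We start with two elementary lemmas, and show how they combine when there
is only one set.

\begin{lem}\label{lem:slater}
Let $g:X\to\R$ be convex with $g(y)<0$, and let $\ell$ be an affine
function with $\ell\le0$ on $\{g\le0\}$. Then
$\ell\le\lambda\max\{g,0\}$ on $X$, where $\lambda=\ell(y)/g(y)\ge0$.
\end{lem}

\begin{proof}
Only points $x$ with $g(x)>0$ need an argument. Put $t=-g(x)/g(y)>0$. By
convexity, $g\le0$ at $(x+ty)/(1+t)$. Hence $\ell(x)+t\ell(y)\le0$, that
is, $\ell(x)\le\lambda g(x)$.
\end{proof}

The second lemma is well known; compare \cite{BT13,Bec15}.

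\begin{lem}\label{lem:recur}
Let $M>0$, and let $a_1,a_2,\dots$ be nonnegative numbers with
$a_{k+1}^2\le M(a_k-a_{k+1})$ for all $k$. Then $a_k\le A/k$ for all $k$,
where $A=\max\{a_1,2M\}$.
\end{lem}

\begin{proof}
The claim holds for $k=1$. If $a_k\le A/k$ but $a_{k+1}>A/(k+1)$, then
$\frac{A^2}{(k+1)^2}<\frac{MA}{k(k+1)}$. This gives $A<2M$, a contradiction.
\end{proof}

The rest of this section recasts \cite[Section 2]{Pan18d} and serves only
as motivation. Let $g$ be as in Lemma \ref{lem:slater}, and let $x^\circ$
be the projection of $\bar x$ onto $C=\{g\le0\}$. Suppose each $x_k$ is the
projection of $\bar x$ onto a halfspace $H_k\supset C$, and $x_{k+1}$ is
the projection of $\bar x$ onto the intersection of $H_k$ with a cut
\eqref{eq:cut} at $x_k$, where $\|s\|\le L$. Put
$a_k=\half\|\bar x-x^\circ\|^2-\half\|\bar x-x_k\|^2$ and
$\ell(u)=\ip{\bar x-x^\circ}{u-x^\circ}$. Then
\[
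a_k\le\ell(x_k)\le\lambda\max\{g(x_k),0\}
\le\lambda L\|x_{k+1}-x_k\|\le\lambda L\sqrt{2(a_k-a_{k+1})}.
\]
The third inequality holds because $x_{k+1}$ lies in the cut, and the
fourth because it lies in $H_k$. So $a_k=O(1/k)$ by Lemma \ref{lem:recur}.
In Section \ref{sec:proof} we apply this argument to each summand of
\eqref{eq:primal}.

\section{Preliminaries from \texorpdfstring{\cite{Pan18c,Pan18d}}{Pang's papers}}

The setting and the algorithm in this section are Pang's.

Let $V$ (the nodes) and $\bar E$ (the edges) be disjoint finite sets, and
let $I=V\cup\bar E$ and $X=\prod_{i\in V}X_i$. For $e\in\bar E$ we have
$f_e=\delta_{H_e}$, where $H_e\subset X$ is a linear subspace. For
$i\in V$, the function $f_i$ depends only on the $i$th component, but we
regard it as a function on $X$. Two disjoint sets of nodes, labeled as in
\cite{Pan18d}, are handled through subgradients:
\begin{itemize}
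\item for $i\in V_4$, the function $f_i$ is real-valued;
\item for $i\in V_5$, we have $f_i=\delta_{\{g_i\le0\}}$, where
$g_i:X\to\R$ is convex and depends only on the $i$th component.
\end{itemize}
We call all other indices in $I$ \emph{exact}. The dual of
\eqref{eq:primal} is to maximize
\begin{equation}\label{eq:dual}
F(z)=\half\|\bar x\|^2-\half\Big\|\bar x-\sum_{\alpha\in I}z_\alpha\Big\|^2
-\sum_{\alpha\in I}f_\alpha^*(z_\alpha),\qquad z\in X^I.
\end{equation}

A set $E'\subset\bar E$ \emph{connects} $V$ if
$\bigcap_{e\in E'}H_e=\bigcap_{e\in\bar E}H_e$, or equivalently
$\sum_{e\in E'}H_e^\perp=\sum_{e\in\bar E}H_e^\perp$. In that case any
vectors $z_e\in H_e^\perp$, $e\in\bar E$, can be \emph{moved to} $E'$: they
can be replaced by vectors $z_e'\in H_e^\perp$ that have the same sum and
vanish for $e\notin E'$. Since $f_e^*=\delta_{H_e^\perp}$, this does not
change $F$.

The \emph{state} of the algorithm consists of dual vectors $z_\alpha\in X$
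and proper closed convex \emph{models} $m_\alpha\le f_\alpha$, for
$\alpha\in I$. Here $z_e\in H_e^\perp$ for $e\in\bar E$,
$m_\alpha=f_\alpha$ for exact $\alpha$, and $m_i$ is an indicator function
for $i\in V_5$. The primal point of the state is
\[
x=\bar x-\sum_{\alpha\in I}z_\alpha .
\]
A superscript $+$ marks the value of a quantity after a step.

\begin{alg}[Distributed Dykstra's algorithm]\label{alg:main}
Fix an integer $\bar w\ge1$ and a starting state. In sweep $n=1,2,\dots$,
choose a set $\bar E_n$ that connects $V$, and move the edge vectors to
$\bar E_n$. Then perform the following step for $w=1,\dots,\bar w$.
\begin{enumerate}
\item Choose a nonempty set $S=S_{n,w}\subset V\cup\bar E_n$. The step is
called a \emph{cutting step} if $S\subset V_4\cup V_5$.
\item In a cutting step, for each $i\in S$ take $s_i\in\partial f_i(x)$ if
$i\in V_4$, or $s_i\in\partial g_i(x)$ if $i\in V_5$, and set
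\begin{equation}\label{eq:phi}
\phi_i=\begin{cases}
\max\{m_i,\ f_i(x)+\ip{s_i}{\cdot-x}\}, & i\in V_4,\\[2pt]
\max\{m_i,\ \delta_{\{u:\,g_i(x)+\ip{s_i}{u-x}\le0\}}\}, & i\in V_5.
\end{cases}
\end{equation}
In any other step, set $\phi_\alpha=m_\alpha$ for $\alpha\in S$.
\item Let $(z_\alpha^+)_{\alpha\in S}$ be a solution (assumed to exist) of
\begin{equation}\label{eq:block}
\min_{(y_\alpha)_{\alpha\in S}}\
\half\Big\|\bar x-\sum_{\alpha\notin S}z_\alpha
-\sum_{\alpha\in S}y_\alpha\Big\|^2
+\sum_{\alpha\in S}\phi_\alpha^*(y_\alpha),
\end{equation}
and let $z_\alpha^+=z_\alpha$ for $\alpha\notin S$.
\item In a cutting step, for each $i\in S$ set
\begin{equation}\label{eq:aggregate}
m_i^+=\begin{cases}
\phi_i(x^+)+\ip{z_i^+}{\cdot-x^+}, & i\in V_4,\\[2pt]
\delta_{\{u:\,\ip{z_i^+}{u-x^+}\le0\}}, & i\in V_5.
\end{cases}
\end{equation}
In all other cases, $m_\alpha^+=m_\alpha$.
\end{enumerate}
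\end{alg}

The optimality condition for \eqref{eq:block} is
$x^+\in\partial\phi_\alpha^*(z_\alpha^+)$, that is,
$z_\alpha^+\in\partial\phi_\alpha(x^+)$, for $\alpha\in S$. For
$i\in S\cap V_5$, this says that $\phi_i$ is the indicator function of a
set that contains $x^+$ and has $z_i^+$ as a normal there. So whether
$m_\alpha^+$ equals $\phi_\alpha$ or is given by \eqref{eq:aggregate}, we have
\begin{equation}\label{eq:model}
m_\alpha^+\le\phi_\alpha\le f_\alpha,\qquad
m_\alpha^+(x^+)=\phi_\alpha(x^+),\qquad
z_\alpha^+\in\partial m_\alpha^+(x^+)\qquad(\alpha\in S).
\end{equation}
In particular, a step produces a valid state.

From now on, suppose that $F$ has a maximizer. The maximum $F^\circ$ is
finite because each $f_\alpha^*$ is proper. The \emph{dual error} of a
state is
\begin{equation}\label{eq:h}
h=F^\circ-\Big[\half\|\bar x\|^2-\half\|x\|^2
-\sum_{\alpha\in I}m_\alpha^*(z_\alpha)\Big].
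\end{equation}
Since $m_\alpha^*\ge f_\alpha^*$, we have $h\ge F^\circ-F(z)\ge0$. Moving
the edge vectors changes neither $x$ nor $h$. We write $h_n$ for the dual
error at the start of sweep $n$. This is the quantity $h^n$ in
\cite[(3.29)]{Pan18d}.

\begin{rem}[Relation to the original statement]
Algorithm \ref{alg:main} combines Algorithms 3.4 and 3.5 of \cite{Pan18d}
with Algorithm 2.4 of \cite{Pan18c}, where the models are denoted
$\mathbf f_{\alpha,n,w}$. In a cutting step, \eqref{eq:block} splits into
one problem per node, and those papers state these problems in primal form.
They also impose a norm bound when the edge vectors are moved, which we omit.

The printed updates \cite[(2.10)]{Pan18c} and \cite[(3.17)]{Pan18d} take
their constant term from the old affine function at $x^+$. They agree with
\eqref{eq:aggregate} when the old piece is active at $x^+$. Otherwise they
must be read as \eqref{eq:aggregate}, which is the usual aggregate cut, and
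which line 05 of \cite[Algorithm 3.5]{Pan18d} prescribes for $V_5$. Indeed,
take one node with $X=\R$, $\bar x=1$, the function $f_1(u)=u$ or
$g_1(u)=u$, and the starting minorant $u-1$. Read literally, the printed
updates never change this minorant, and $h_n=1$ for all $n\ge2$.
\end{rem}

\begin{assumption}\label{assu:sweep}
The sets $S_{n,w}$ satisfy the following.
\begin{enumerate}
\item For all $n\ge1$, we have $\bigcup_{w=1}^{\bar w}S_{n,w}=V\cup\bar E_n$.
\item For all $n\ge2$, each $i\in V_4\cup V_5$ takes part in some cutting
step of sweep $n$.
\end{enumerate}
\end{assumption}

Part (1) is the covering condition of \cite[Theorem 3.9]{Pan18d}. It is
also in force in \cite[Theorem 4.2]{Pan18d}, whose proof invokes that
theorem. Part (2) follows from \cite[Assumption 3.8(3)]{Pan18d}, which
requires $S_{n,1}=V_4\cup V_5$ for $n\ge2$. We do not need the other two
parts of that assumption.

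\section{Proof of convergence}\label{sec:proof}

To a state we attach the affine minorants
\[
\ell_\alpha(u):=\ip{z_\alpha}{u}-m_\alpha^*(z_\alpha)
\overset{\eqref{eq:FY}}{\le}m_\alpha(u).
\]
For an edge, $\ell_e=\ip{z_e}{\cdot}$. Before a node $i$ is first updated,
we allow $\ell_i\equiv-\infty$ and $h=\infty$. Expanding the squares and
using \eqref{eq:h} gives
\begin{equation}\label{eq:identity}
\half\|u-\bar x\|^2+\sum_{\alpha\in I}\ell_\alpha(u)
=F^\circ-h+\half\|u-x\|^2\qquad\text{for all }u\in X.
\end{equation}

\begin{prop}\label{prop:step}
Every step of Algorithm \ref{alg:main} satisfies
\begin{align}
&\ell_\alpha^+(x^+)=\phi_\alpha(x^+)\in\R
&&\text{for }\alpha\in S,\label{eq:touch}\\
&\ell_\alpha^+(x^+)\ge\ell_\alpha(x^+)
&&\text{for }\alpha\in I,\label{eq:raise}\\
&h^++\half\|x^+-x\|^2\le h.\label{eq:ascent}
\end{align}
\end{prop}

\begin{proof}
Formula \eqref{eq:touch} follows from \eqref{eq:model} and the case of
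equality in \eqref{eq:FY}. It implies \eqref{eq:raise}, because
$\phi_\alpha\ge m_\alpha\ge\ell_\alpha$ for $\alpha\in S$, while
$\ell_\alpha^+=\ell_\alpha$ for $\alpha\notin S$. Now write
\eqref{eq:identity} at $u=x^+$ for the new state and for the old one. By
\eqref{eq:raise}, $F^\circ-h^+\ge F^\circ-h+\half\|x^+-x\|^2$.
\end{proof}

\begin{thm}\label{thm:main}
Run Algorithm \ref{alg:main} under Assumption \ref{assu:sweep}. Suppose
that $F$ has a maximizer, that the dual iterates $z_\alpha$ are bounded,
and that each $g_i$, $i\in V_5$, takes a negative value. Then
$h_n=O(1/n)$.
\end{thm}

\begin{proof}
We first fix the constants. For each of the finitely many sets $E'$ that
connect $V$, fix a maximizer $z^\circ$ of $F$ whose edge vectors have been
moved to $E'$. Put $x^\circ=\bar x-\sum_\alpha z_\alpha^\circ$ and
\[
\ell_\alpha^\circ(u):=\ip{z_\alpha^\circ}{u}-f_\alpha^*(z_\alpha^\circ)
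\le f_\alpha(u).
\]
Let $B>0$ bound the norms of all these $z_\alpha^\circ$ and of all the
iterates $z_\alpha$, so that $\ell_\alpha^\circ$ and $\ell_\alpha$ have
slopes of norm at most $B$. The primal points are then bounded, so the
subgradients in \eqref{eq:phi} satisfy $\|s_i\|\le L$ for some $L$. By
Lemma \ref{lem:slater}, there is $\lambda\ge1$ such that
$\ell_i^\circ\le\lambda\max\{g_i,0\}$ for all $i\in V_5$ and all the chosen
maximizers. Let $K=2B+\lambda L$.

By \eqref{eq:touch} and Assumption \ref{assu:sweep}(1), $h$ and all the
$\ell_\alpha$ are finite after the first sweep. Fix a sweep $n\ge2$, take
the maximizer chosen for $\bar E_n$, and define the residuals of a state by
\begin{equation}\label{eq:residual}
r_\alpha:=\ell_\alpha^\circ(x)-\ell_\alpha(x).
\end{equation}
Identity \eqref{eq:identity} also holds with
$(\ell_\alpha^\circ,0,x^\circ)$ in place of $(\ell_\alpha,h,x)$.
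Subtracting the two versions at $u=x$ gives
\begin{equation}\label{eq:sum}
\sum_{\alpha\in I}r_\alpha=h+\half\|x-x^\circ\|^2\ge h.
\end{equation}

Consider a step of this sweep, and let $d=\|x^+-x\|$ be its length. For
every $\alpha\in I$,
\begin{equation}\label{eq:drift}
r_\alpha^+\overset{\eqref{eq:raise}}{\le}
\ell_\alpha^\circ(x^+)-\ell_\alpha(x^+)\le r_\alpha+Kd.
\end{equation}
If $\alpha\in S$, and either $\alpha$ is exact or the step is a cutting
step, we claim that the old residual drops out:
\begin{equation}\label{eq:reset}
r_\alpha^+\overset{\eqref{eq:touch}}{=}
\ell_\alpha^\circ(x^+)-\phi_\alpha(x^+)\le Kd.
\end{equation}
For exact $\alpha$ this is clear, as
$\phi_\alpha=f_\alpha\ge\ell_\alpha^\circ$. In a cutting step, since
$\ell_i^\circ(x^+)\le\ell_i^\circ(x)+Bd$, it suffices to show that
$\ell_i^\circ(x)\le\phi_i(x^+)+\lambda Ld$.
\begin{itemize}
\item If $i\in V_4$, then
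$\ell_i^\circ(x)\le f_i(x)\le\phi_i(x^+)+Ld$ by \eqref{eq:phi}.
\item If $i\in V_5$, then $\phi_i(x^+)$ is finite, so it is $0$ and $x^+$
lies in the cut in \eqref{eq:phi}. Hence $g_i(x)\le Ld$, and so
$\ell_i^\circ(x)\le\lambda Ld$.
\end{itemize}
This proves \eqref{eq:reset}.

Let $d_1,\dots,d_{\bar w}$ be the step lengths in sweep $n$. By Assumption
\ref{assu:sweep}, each $\alpha\in V\cup\bar E_n$ satisfies \eqref{eq:reset}
at some step. Applying \eqref{eq:drift} to the later steps, we get
$r_\alpha\le K\sum_w d_w$ at the end of the sweep. For
$e\in\bar E\setminus\bar E_n$ we have $z_e=z_e^\circ=0$, so $r_e=0$. With
the Cauchy--Schwarz inequality, this gives
\[
h_{n+1}\overset{\eqref{eq:sum}}{\le}|I|K\sum_{w=1}^{\bar w}d_w
\le|I|K\Big(\bar w\sum_{w=1}^{\bar w}d_w^2\Big)^{1/2}
\overset{\eqref{eq:ascent}}{\le}|I|K\sqrt{2\bar w\,(h_n-h_{n+1})}.
\]
Lemma \ref{lem:recur}, applied to $a_k=h_{k+1}$, now yields
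\[
h_n\le\frac{\max\{h_2,\ 4\bar w|I|^2K^2\}}{n-1}
\qquad\text{for all }n\ge2.\qedhere
\]
\end{proof}

\begin{rem}[Primal rate]
As in \cite[Remark 2.11]{Pan18c}, the dual error controls the primal error.
The optimality of $z^\circ$ gives
$z_\alpha^\circ\in\partial f_\alpha(x^\circ)$. Hence $x^\circ$ solves
\eqref{eq:primal}, and
$\ell_\alpha^\circ(x^\circ)=f_\alpha(x^\circ)\ge\ell_\alpha(x^\circ)$.
Subtracting the two versions of \eqref{eq:identity} at $u=x^\circ$ gives
$\half\|x-x^\circ\|^2\le h$. So the primal points of sweep $n$ lie within
$O(1/\sqrt n)$ of the solution.
\end{rem}

\section{Comparison with the numerical experiments}

In the nonsmooth experiments of \cite[Section 5]{Pan18d}, the dual error
decays like $1/n$ and the squared primal error like $1/n^2$. The following
instance has exactly these orders, so the rate in Theorem \ref{thm:main}
cannot be improved. For the closely related algorithm of Haugazeau, it was
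already shown in \cite[Section 7]{Pan15} that the order $1/n$ occurs.

Take $V=V_5=\{1\}$, $\bar E=\emptyset$, $\bar w=1$, $X=\R^2$,
$g_1(u)=|u_1|+u_2$ and $\bar x=(0,1)$. Then $x^\circ=0$, $z_1^\circ=\bar x$
and $F^\circ=\half$. Start from $z_1=(\frac14,\frac34)$ and the halfspace
defined by the minorant $\frac13u_1+u_2-\frac16$ of $g_1$. We claim that
at the start of sweep $n$,
\[
x=\big((-1)^nt_n,\ t_n\big),\qquad\text{where }t_1=\tfrac14
\text{ and }t_{n+1}=t_n-2t_n^2,
\]
and that the model is the indicator function of
$H=\{u:\ip{\bar x-x}{u-x}\le0\}$.

This holds for $n=1$. For the inductive step, we may assume by symmetry
that $x=(-t,t)$ with $0<t\le\frac14$. The cut at $x$ is
$\{u:u_2-u_1\le0\}$. With $t'=t-2t^2$, the point $(t',t')$ lies on the
boundaries of both $H$ and the cut, and
\[
\bar x-(t',t')=(1-2t')\,(t,1-t)+\big(t'+t(1-2t')\big)\,(-1,1)
\]
is a nonnegative combination of their outer normals. So $(t',t')$ is the
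projection $x^+$ of $\bar x$ onto their intersection. Together with
\eqref{eq:aggregate}, this proves the claim.

The iterates are bounded, so all the hypotheses of Theorem \ref{thm:main}
hold. Since $\ell_1(x)=0$, identity \eqref{eq:identity} at $u=x$ gives
$h_n=t_n-t_n^2$. Finally, $t_n$ decreases to $0$, and
$1/t_{n+1}-1/t_n=2/(1-2t_n)\to2$. Therefore
\[
h_n\sim\frac1{2n}\qquad\text{and}\qquad
\half\|x-x^\circ\|^2=t_n^2\sim\frac1{4n^2}.
\]
We do not claim the second order in general.

\end{document}
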